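# The Price of Balancing Two Weights at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of two vertex-weight functions, taken alone, admits a perfectly balanced $k$-partition. We ask how well one partition can balance both. The known algorithms achieve imbalance $2+\epsilon$, and we show that $2$ is not the limit. There is always a $k$-partition of imbalance $11/7$ for both weights whose cut is at most the sum of the two given cuts. This yields a polynomial-time $(11/7+\epsilon,\,O(\log n))$-bicriteria approximation for Doubly Balanced $k$-Partitioning, for fixed $\epsilon>0$ and arbitrary weights. The imbalance cannot go below $3/2$. The value $3/2$ is attained when no intersection of two given parts carries more than half of each weight of a perfect part.

We also study the trade-off between the two imbalances. If the second may be $b$, where $b\in[5/3,2)$ or $b\ge 12/5$, then the best guarantee for the first is exactly $1+1/(\lfloor b\rfloor+1)$. When the second given partition may have more than $k$ parts, we determine the entire trade-off.

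## 1 Introduction

In $k$-BALANCED PARTITIONING, the vertices of a graph with edge capacities must be split into $k$ parts of equal weight, with a cut of minimum capacity. For general $k$, no finite approximation factor is possible unless P = NP [2]. One therefore looks for a $(\nu,\rho)$-bicriteria approximation, whose parts may weigh $\nu$ times the average and whose cut is within a factor $\rho$ of the best perfectly balanced cut. Known guarantees include $(2,O(\log n))$ [3], $(2,O(\sqrt{\log n\log k}))$ [5], and $(1+\epsilon,O(\log n))$ [4].

Amir, Ficler, Krauthgamer, Roditty and Sar Shalom [1] introduced DOUBLY BALANCED $k$-PARTITIONING. Here every vertex has two weights, such as running time and memory. They assume only that each weight separately admits a perfectly balanced $k$-partition. If $\mathrm{OPT}_1$ and $\mathrm{OPT}_2$ are the two optimal cuts, their benchmark is $\mathrm{OPT}=\max\{\mathrm{OPT}_1,\mathrm{OPT}_2\}$. They obtain $(2+\epsilon,O(\sqrt{\log n\log k}))$ for polynomial weights and $(3,O(\log n))$ for arbitrary weights.

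Their algorithm partitions the graph once for each weight, intersects the two partitions, and merges the pieces into $k$ parts. They show that this last step is nearly optimal for its input. That input, however, comes from $k^+$-*partitions*, whose parts are light but may number more than $k$. This suggests our question.

> What balance can be guaranteed when one, or both, of the two partitions has only $k$ parts?

This is a question of existence before it is one of computation. With two $k$-partitions, it asks how far two individually balanceable weights can be from being jointly balanceable. Its answer limits every algorithm for the benchmark of [1], whatever its running time or cut factor.

The closest earlier work outside graph partitioning is that of Saule, Dutot and Mounié [8], who schedule independent jobs to minimize both makespan and memory. From one schedule for each objective they build a schedule with ratios $(1+\Delta,1+1/\Delta)$, for any $\Delta>0$. In particular they obtain $(2,2)$. They also give impossibility results, including one at $(3/2,3/2)$. Our upper bounds apply to their setting as well. They replace $(2,2)$ by $(11/7,11/7)$, and for $b\ge12/5$ they replace the ratio $1+1/(b-1)$ by the optimal $1+1/(\lfloor b\rfloor+1)$.

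Other results for several weights do not go below $2$ in our setting. Makarychev and Makarychev [7] obtain imbalance $5d(1+\epsilon)$ for $d$ weights, assuming that a jointly feasible partition exists. Maas [6] rebalances two weights to $1+2\delta$, where $\delta$ is the largest normalized vertex weight.

## 2 Attainable Imbalances and Our Results

We first remove the graph from the problem. Let $I$ be a finite set of *items*. Each item $e$ has a *width* $x(e)\ge0$ and a *height* $y(e)\ge0$. The width and height of a set are the sums over its items. Parts of a partition may be empty.

**Definition 1.** An instance has *type $(k,k^+)$* if it comes with a partition $P_1,\dots,P_k$ of $I$ into sets of width at most $1$, every item has height at most $1$, and $y(I)\le k$. It has *type $(k,k)$* if it also comes with a partition $Q_1,\dots,Q_k$ of $I$ into sets of height at most $1$.

**Definition 2.** An *$(a,b)$-packing* is a partition of $I$ into $k$ parts, each of width at most $a$ and height at most $b$. The pair $(a,b)$ is *attainable* for a type if, for every $k$, every instance of that type has an $(a,b)$-packing.

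In a graph, normalize both weights to have total $k$. Let $\mathcal P$ and $\mathcal Q$ be partitions whose parts weigh at most $1$ under the first and second weight, respectively. The items are the nonempty intersections of a part of $\mathcal P$ with a part of $\mathcal Q$. As in [1], any grouping of these items cuts only edges that $\mathcal P$ or $\mathcal Q$ already cuts.

### 2.1 Our Results

With one $k$-partition, the answer is complete.

**Theorem 1.** *A pair is attainable for type $(k,k^+)$ if and only if it is coordinatewise at least one of*
$$\Big(\frac32,\,2\Big),\qquad\Big(\frac75,\,\frac94\Big),\qquad\Big(\frac43,\,\frac{12}5\Big),\qquad\Big(1+\frac1{m+1},\,m\Big)\quad(m=3,4,\dots).$$

With two $k$-partitions, both imbalances drop below $2$.

**Theorem 2.** *For type $(k,k)$ the following hold.*

1. *The pairs $(11/7,\,11/7)$ and $(3/2,\,5/3)$ are attainable.*
2. *If no item has both width and height greater than $1/2$, then a $(3/2,\,3/2)$-packing exists. No smaller common bound holds for this class of instances.*
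3. *Every attainable pair satisfies $a\ge 1+1/(\lfloor b\rfloor+1)$. For $b\in[5/3,2)\cup[12/5,\infty)$, this condition is also sufficient.*

All the packings in Theorems 1 and 2 are found in polynomial time from the given partitions. The table lists the least attainable $a$ for each $b\ge 11/7$.

| $b$ | type $(k,k^+)$ | type $(k,k)$ |
|---|---|---|
| $[11/7,\,5/3)$ | none | between $3/2$ and $11/7$ |
| $[5/3,\,2)$ | none | $3/2$ |
| $[2,\,9/4)$ | $3/2$ | between $4/3$ and $3/2$ |
| $[9/4,\,12/5)$ | $7/5$ | between $4/3$ and $7/5$ |
| $[12/5,\,3)$ | $4/3$ | $4/3$ |
| $[m,\,m+1)$, $m\ge3$ | $1+\frac1{m+1}$ | $1+\frac1{m+1}$ |

We do not close the remaining gaps for type $(k,k)$. In particular, we do not know whether $(3/2,3/2)$ and $(4/3,2)$ are attainable in general.

**Theorem 3.** *Suppose that each of two nonnegative rational vertex-weight functions admits a perfectly balanced $k$-partition. Let $(a,b)$ be a pair listed in Theorem 1 or Theorem 2(1).*

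1. *Some $k$-partition has imbalances at most $a$ and $b$, and cut at most $\mathrm{OPT}_1+\mathrm{OPT}_2$.*
2. *For fixed $(a,b)$ and $\epsilon>0$, a $k$-partition with imbalances at most $a+\epsilon$ and $b+\epsilon$, and cut $O(\log n)\cdot\mathrm{OPT}$, can be found in polynomial time.*

In particular, DOUBLY BALANCED $k$-PARTITIONING has an $(11/7+\epsilon,O(\log n))$-bicriteria approximation. For arbitrary weights, this improves the imbalance $3$ of [1] with a cut factor of the same order. For polynomial weights it improves the imbalance $2+\epsilon$, although the cut factor of [1] is smaller when $k=n^{o(1)}$.

We keep the two-stage plan of [1] and replace the second stage. Our procedures start from one of the given partitions, whose parts we call *bins*. These bins are already balanced in one coordinate. We then repeatedly repair and *close* a few bins whose average load in the other coordinate is at least $1$. The average load of the open bins therefore stays at most $1$, so an overloaded bin can always find room elsewhere.

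### 2.2 Arbitrary Weights

We now derive Theorem 3 from Theorems 1 and 2. We use the following result of Feldmann and Foschini [4]. For fixed $\eta>0$, one can partition an $n$-vertex graph with edge capacities, in polynomial time, into $k$ parts of size at most $(1+\eta)\lceil n/k\rceil$. The cut is $O(\log n)$ times that of the best partition into $k$ parts of size at most $\lceil n/k\rceil$.

The extension to polynomial weights is noted in [1]. Standard rounding handles arbitrary weights.

**Lemma 1.** *Let $w$ have total $k$ and admit a perfectly balanced $k$-partition with cut $C$. For fixed $\eta>0$, one can find in polynomial time a $k$-partition with parts of weight at most $(1+\eta)^2$ and cut $O(\log n)\cdot C$.*

*Proof.* Note that $k\le n$, and put $K=\lceil n/\eta\rceil$. Replace each vertex $v$ by a path on $\lfloor Kw(v)\rfloor+1$ vertices, and attach the edges of $v$ to one vertex of this path. Each perfectly balanced part now has at most $K+n$ vertices. Add isolated vertices until there are $k(K+n)$ in total. The new graph has polynomial size and has a partition into $k$ equal parts with cut $C$.

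Give each path edge a capacity larger than the total original capacity times the approximation factor of [4]. Then the algorithm of [4] cuts no path. Each part it returns has weight at most $(1+\eta)(K+n)/K\le(1+\eta)^2$. □

*Proof of Theorem 3.* For (1), pack the intersections of the two optimal partitions. For (2), apply Lemma 1 to each weight, and divide both weights by $(1+\eta)^2$. The intersections of the two resulting partitions form an instance of type $(k,k)$. An $(a,b)$-packing of it has imbalances at most $(1+\eta)^2a$ and $(1+\eta)^2b$. Take $\eta$ small enough. □

## 3 Combining a $k$-Partition with a $k^+$-Partition

This section proves Theorem 1.

### 3.1 Moving Narrow Packets

Write each pair of Theorem 1 as $(1+\sigma,b)$ with $\sigma=2/q$. The first three pairs have $q=4,5,6$, and the others have $q=2m+2$. In every case,
$$b\ge2\qquad\text{and}\qquad q\le2\lfloor b\rfloor+2.\tag{1}$$

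Start with the bins $P_1,\dots,P_k$, all open. We maintain three properties:

- every open bin has width at most $1$;
- the open bins have average height at most $1$;
- every closed bin has width at most $1+\sigma$ and height at most $b$.

If no open bin has height greater than $b$, we are done. Otherwise let $H$ be an open bin of height $Y>b$. Call an open bin *low* if its height is less than $1$, and put $p=\lfloor Y\rfloor-1\ge1$. The bin $H$ exceeds height $1$ by at least $p$, and each low bin falls short by at most $1$. Hence there are at least $p$ low bins.

Let $j$ be the number of items of $H$ with width greater than $\sigma$. Then $2j<q$, and so $j\le b$ by (1). These items stay in $H$. Make each other item of $H$ a *packet*, and merge two packets whenever their total width is at most $\sigma$.

Suppose that $r'\ge2$ packets remain. Any two have total width greater than $\sigma$, so together they have width greater than $r'\sigma/2$. Thus $j\sigma+r'\sigma/2<1$, which gives $r'\le q-2j-1$. After adding empty packets, we may therefore assume that there are exactly
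$$r=\max\{1,\;q-2j-1\}$$
packets. There are two cases.

*Some packet has height at least $1$.* Move its items one at a time to a low bin, until that bin has height at least $1$. The bin then has height less than $2\le b$ and width at most $1+\sigma$. Close it.

*All packets have height less than $1$.* Choose $p$ low bins, and move the $\min\{p,r\}$ highest packets to distinct ones. These $p$ bins have height less than $2$ and width at most $1+\sigma$. Close them together with $H$. The $p+1$ closed bins have total height at least $Y\ge p+1$, so the average over the open bins stays at most $1$.

It remains to check the height of $H$ in the second case.

**Lemma 2.** *After the move, $H$ has height at most $b$.*

*Proof.* If $p\ge r$, only the $j$ wide items remain, and their height is at most $j\le b$. So let $p<r$. Then $r=q-2j-1\ge2$. Let $\lambda\le j$ be the total height of the wide items. Since $Y<p+2$, the remaining height is at most
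$$\lambda+(Y-\lambda)\Big(1-\frac pr\Big)\;\le\; j+\frac{(p+2-j)(r-p)}r.$$
Increasing $p$ by $1$ changes the numerator by $q-j-2p-4$. By (1), this change is nonpositive for $p\ge\lfloor b\rfloor-1$. It therefore suffices to bound the expression at $p=\lfloor b\rfloor-1$.

For $q=4,5,6$, this value is $p=1$. With $j=0$ the expression equals $2$, $9/4$ and $12/5$, respectively. With $j=1$ and $r\ge 2$, it equals $2$ for $q=5$ and $7/3$ for $q=6$. No other case has $r\ge2$.

For $q=2m+2$ with $m\ge3$, put $\ell=m-j$. Then $r=2\ell+1$ and $p=m-1$, and we need
$$(\ell+1)(\ell+2-j)\le\ell(2\ell+1).$$
This is immediate for $j\ge2$. For $j=1$ it reads $\ell^2-\ell-1\ge0$, which holds because $\ell\ge2$. For $j=0$ it reads $\ell^2-2\ell-2\ge0$, which holds because $\ell\ge3$. □

Each round closes a bin, so there are at most $k$ rounds. This proves that all the pairs in Theorem 1 are attainable.

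### 3.2 Lower Bounds

We write an item as (width, height). In each instance below, both totals equal $k$. The first instance is of the kind used in [8], and we include the short argument.

**Lemma 3.** *For every integer $m\ge2$, some instance of type $(k,k)$ has no $(a,b)$-packing with $a<1+1/m$ and $b<m$.*

*Proof.* Take $k=m$, with $m-1$ items $(1,0)$ and $m$ items $(1/m,1)$. Each coordinate has a perfectly balanced partition. If $a<1+1/m$, every item $(1,0)$ is alone in its part. The remaining part then has height $m$. □

**Lemma 4.** *A pair $(a,b)$ is not attainable for type $(k,k^+)$ in any of these cases:*

1. $b<2$;
2. $a<3/2$ *and* $b<9/4$;
3. $a<7/5$ *and* $b<12/5$.

*Proof.* For (1), take $k+1$ items of height $k/(k+1)$. Give $k$ of them width $1$ and the last one width $0$. Two items share a part, and its height tends to $2$ as $k$ grows.

For (2) and (3), let $s=4$ and $s=5$, respectively, so that $a<1+2/s$. Let $k=3t-1$. Take $2t-1$ items $(1,0)$ and $st$ items $(1/s,\,k/(st))$. This is an instance of type $(k,k^+)$.

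The items $(1,0)$ lie in distinct parts, and each shares its part with at most one other item. The other $t$ parts thus contain at least $(s-2)t+1$ items, and one of them contains at least $s-1$. Its height is at least $(s-1)(3t-1)/(st)$. As $t$ grows, this tends to $9/4$ for $s=4$ and to $12/5$ for $s=5$. □

Lemma 3 with $m=\lfloor b\rfloor+1$ shows that $a\ge1+1/(\lfloor b\rfloor+1)$ is necessary for both types. Together with Lemma 4, this excludes every pair not covered by Theorem 1, and completes its proof.

These bounds do not depend on having heavy vertices. Replace each item by a path whose many vertices share its two weights. The given partitions then cut nothing, so any finite cut factor forces every path to stay whole.

## 4 Combining Two $k$-Partitions

We now seek a $(1+\alpha,1+\beta)$-packing, where $\alpha,\beta\in[1/2,1)$. A nearly empty bin is hard to fill when it may receive only a limited amount of the other coordinate. We first show that such bins can be eliminated from one of the two partitions.

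### 4.1 Removing Thin Parts

Call $P_i$ *thin* if $y(P_i)\le\beta$, and call $Q_j$ *thin* if $x(Q_j)\le\alpha$. If both are thin, then
$$x(P_i\cup Q_j)\le1+\alpha\qquad\text{and}\qquad y(P_i\cup Q_j)\le1+\beta.$$
We output $P_i\cup Q_j$ as a part and delete its items. What remains is an instance of type $(k-1,k-1)$. We repeat until no parts remain or one of the two partitions has no thin part.

The next lemma handles the case in which no $Q_j$ is thin. In this section, an item is *wide* if its width is greater than $\alpha$.

**Lemma 5.** *Let $\alpha,\beta\in[1/2,1)$. Suppose that every item has width at most $1$, the total width is at most $k$, and at most $k$ items are wide. Suppose that the items are given in $k$ bins, each of height at most $1$ and width greater than $\alpha$. Then a $(1+\alpha,1+\beta)$-packing can be found in polynomial time under any one of the following conditions:*

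- *(i) $\alpha\ge4/7$;*
- *(ii) $\beta\ge2/3$;*
- *(iii) $\alpha=1/2$ and every wide item has height at most $1/2$.*

*Proof of Theorem 2, given Lemma 5.* Remove thin pairs as above. Each $P_i$ contains at most one wide item. So if no $Q_j$ is thin, the bins $Q_1,\dots,Q_k$ satisfy the general hypotheses of Lemma 5. If no $P_i$ is thin, the same holds for $P_1,\dots,P_k$ after exchanging $x$ with $y$ and $\alpha$ with $\beta$.

For $\alpha=\beta=4/7$, condition (i) applies in both orientations. For $\alpha=1/2$ and $\beta=2/3$, condition (ii) applies in the first orientation and condition (i) in the second. This proves (1).

For (2), take $\alpha=\beta=1/2$. Condition (iii) applies in both orientations. The bound is optimal by Lemma 3 with $m=2$, whose instance has no item exceeding $1/2$ in both coordinates.

In (3), necessity follows from Lemma 3. Sufficiency follows from (1) for $b\in[5/3,2)$, and from Theorem 1 for $b\ge12/5$. □

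### 4.2 Repairing the Heavy Bins

We prove Lemma 5. Call a bin *heavy* if its width is greater than $1+\alpha$, and *light* if its width is less than $1$.

We first spread out the wide items. In each bin with several wide items, keep one of greatest height. The others have height at most $1/2$. Move them to distinct bins that contain no wide item. There are enough such bins because at most $k$ items are wide. A bin that receives an item now has width greater than $2\alpha\ge1$, so it is not light.

Declare all bins open. The following properties now hold, and we will maintain them.

- **(A)** The open bins have average width at most $1$.
- **(B)** Every open bin has width greater than $\alpha$, height at most $3/2$, and at most one wide item. Its other items have total height at most $1$.
- **(C)** Every light open bin has height at most $1$.
- **(D)** Every closed bin has width at most $1+\alpha$ and height at most $1+\beta$.

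If no open bin is heavy, we are done by (B) and (D).

Otherwise, let $H$ be a heavy open bin and let $L$ be an open bin of least width. By (A), $L$ is light. Let $N$ be the set of items of $H$ that are not wide, and put
$$\delta=1-x(L),\qquad E=x(H)-1-\alpha,\qquad t=\min\{\delta,E\}.$$
Then
$$0<t\le\delta<1-\alpha\le\alpha,\qquad x(N)\ge\alpha+E,\qquad y(N)\le1.\tag{2}$$

Split $N$ into three sets. Let $N_1$ be an inclusion-maximal subset of height at most $1/2$. Let $N_2$ consist of one further item, if there is one, and let $N_3$ be the rest. By maximality, $y(N_3)\le1/2$.

**Case 1: one of the six sets $N_i$, $N\setminus N_i$ has height at most $\beta$ and width at least $t$.**

Take an inclusion-minimal subset $T$ of this set with $x(T)\ge t$, and move it from $H$ to $L$. No item of $T$ is wide, so $x(T)<t+\alpha$. Hence $L$ now has width less than $1+\alpha$. By (C), it has height at most $1+\beta$.

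If $H$ is no longer heavy, close both bins. Their total width is greater than $(1+\alpha)+\alpha\ge2$.

If $H$ is still heavy, then $t\le x(T)<E$, so $t=\delta$. Thus $L$ now has width at least $1$, and we close $L$ alone.

In both situations (A)–(D) are preserved.

**Case 2: none of the six sets qualifies.**

We have $y(N_2)\le\beta$. Otherwise $N\setminus N_2$ would have height less than $1/2$ and, by (2), width at least $E\ge t$. So all three sets $N_i$ have height at most $\beta$. Since none qualifies,
$$x(N_i)<t\qquad(i=1,2,3).\tag{3}$$
Thus $\alpha+E\le x(N)<3E$, and so
$$E>\alpha/2.\tag{4}$$

Under condition (ii), this case cannot occur. Deleting the highest of the three sets from $N$ leaves height at most $2/3\le\beta$. It leaves width greater than $\alpha+E-t\ge\alpha>t$, so the remaining set would qualify.

The bin $H$ exceeds width $1$ by more than $\alpha$, while $L$ falls short by $\delta<\alpha$. By (A), there is a second light open bin $L'$. We distinguish two subcases.

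**Case 2a: $x(H)+2x(L)\ge3$.**

Under condition (i) we are always in this subcase, because (4) gives
$$x(H)+2x(L)>1+\tfrac32\alpha+2\alpha\ge3.$$

Move $N_1$ to $L$ and $N_2$ to $L'$. By (2), (3) and (C), both bins have width less than $1+\alpha$ and height at most $1+\beta$. The bin $H$ retains only $N_3$ and at most one wide item, so its width is less than $1+\alpha$. Close all three bins. Since $x(L')\ge x(L)$ before the move, their total width is at least $3$.

**Case 2b: $x(H)+2x(L)<3$.**

Only condition (iii) remains, so $\alpha=1/2$. By (2) and (3), $x(N)<3/2$. Since $H$ is heavy, it must contain a wide item $z$, and $y(z)\le1/2$ by (iii). The inequality $x(z)+x(N)+2x(L)<3$ gives
$$\min\{x(z),x(N)\}+x(L)<3/2.\tag{5}$$

We repack $H\cup L$ into two bins of width and height at most $3/2$, and close both. This preserves (A), since their total width is greater than $2$.

If $x(z)\le x(N)$, use the bins $L\cup\{z\}$ and $N$. They meet both bounds by (5), (C) and (2).

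Suppose instead that $x(N)<x(z)$. By (2) and (4), $x(N)>3/4$, so (5) gives $x(L)<3/4$. We claim that $L$ splits into $L_1$ and $L_2$ with
$$y(L_1)\le1/2\qquad\text{and}\qquad x(L_2)\le1/2.$$

- If $L$ contains a wide item, let $L_1$ consist of that item. Its height is at most $1/2$ by (iii), and the rest of $L$ has width less than $1/4$.
- Otherwise, take an inclusion-minimal $U\subseteq L$ with $x(U)\ge x(L)-1/2$. Either $U$ is a single item, which is not wide, or $U$ is a union of two proper subsets, each of width less than $1/4$. So both $U$ and $L\setminus U$ have width at most $1/2$. Let $L_1$ be the one of smaller height, and let $L_2$ be the other.

Now use the bins $N\cup L_1$ and $\{z\}\cup L_2$. The first has width less than $3/2$ by (5), and the second has width at most $1+1/2$. Each has height at most $1+1/2$.

Every round closes at least one bin, and all the subsets used are found greedily. This proves Lemma 5. □

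### 4.3 Lower Bounds

The cut bound $\mathrm{OPT}_1+\mathrm{OPT}_2$ in Theorem 3(1) is optimal whenever both imbalances are below $2$. Take two disjoint paths on $k$ vertices, with unit capacities. Let the first weight be the indicator of one path and the second weight the indicator of the other. Then $\mathrm{OPT}_1=\mathrm{OPT}_2=k-1$. Any partition with both imbalances below $2$ cuts all $2(k-1)$ edges.

Finally, the constants in conditions (i) and (ii) cannot be improved under the hypotheses of Lemma 5.

**Lemma 6.** *If $1/2\le\alpha<4/7$ and $1/2\le\beta<2/3$, then some input satisfies the general hypotheses of Lemma 5 but has no $(1+\alpha,1+\beta)$-packing.*

*Proof.* Since $\alpha<4/7$, there are positive integers $u,v$ with
$$\frac{3\alpha}{2(1-\alpha)}<\frac vu<2.$$
Let $k=u+v$, and let $\eta>0$ be small. Each of $u$ bins contains one item $(1,0)$ and three items $(\alpha/2+\eta,\,1/3)$. Each of the other $v$ bins contains one item $(\alpha+\eta,\,1)$. The total width is at most $k$, and exactly $k$ items are wide.

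No two wide items fit in one part, so each part of a packing has exactly one. A part containing $(1,0)$ holds at most one further item, because of its width. A part containing $(\alpha+\eta,1)$ holds at most one further item, because of its height. Hence $3u\le u+v$, contradicting $v<2u$. □

This input cannot be partitioned into $k$ sets of width at most $1$, so it is not a counterexample for type $(k,k)$. After thin pairs are removed, our algorithm uses the second partition only to bound item widths, total width and the number of wide items. Lemma 6 shows that any improvement of $11/7$ along these lines must use more of that partition.

## References

1. A. Amir, J. Ficler, R. Krauthgamer, L. Roditty, and O. Sar Shalom. Multiply balanced $k$-partitioning. In *LATIN*, 2014.
2. K. Andreev and H. Räcke. Balanced graph partitioning. *Theory of Computing Systems*, 39(6):929–939, 2006.
3. G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. In *SODA*, pages 639–648, 1997.
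4. A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. In *STACS*, pages 100–111, 2012.
5. R. Krauthgamer, J. Naor, and R. Schwartz. Partitioning graphs into balanced components. In *SODA*, pages 942–949, 2009.
6. N. Maas. High-quality multi-constraint hypergraph partitioning via greedy rebalancing. arXiv:2605.28333, 2026.
7. K. Makarychev and Y. Makarychev. Nonuniform graph partitioning with unrelated weights. arXiv:1401.0699, 2014.
8. E. Saule, P.-F. Dutot, and G. Mounié. Scheduling with storage constraints. In *IPDPS*, 2008.
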